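# When spontaneous spike times determine the hidden dynamics of an adapting neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

An adapting neuron stimulates itself, because every firing history leaves a different current behind. We ask how much of its subthreshold dynamics is determined by one infinitely long spontaneous spike train, with no stimulus and no voltage recording. We consider multi-dimensional integrate-and-fire neurons with additive white noise of any positive intensity and auxiliary variables that are reset at each spike. The spike-triggered adaptation kernel is a smooth, integrable, positive mixture of $K$ exponentials. If the neuron keeps firing at a bounded rate, we prove that the spike train determines the noise intensity and the kernel. It also determines the voltage response to every input, and hence the phase-response curve, within each of three classes. These are real-analytic nonlinear models with at most $N$ auxiliary variables if $K\ge 4N+4$; smooth models of any dimension if the decay rates have a finite accumulation point, as in power-law adaptation; and leaky linear models of any dimension if $K\ge1$. The statement for smooth models fails for every finite $K$: we construct a different neuron with exactly the spike statistics of the adapting leaky integrate-and-fire model. The results concern uniqueness from unlimited data and give no convergence rates.

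**Keywords:** spike-frequency adaptation, non-renewal process, identifiability, integrate-and-fire model, phase-response curve, multiple time scales

## 1 Introduction

An extracellular electrode reports when a neuron fires. The membrane potential, the gating variables and the noise remain hidden. One reason to study the statistics of interspike intervals (ISIs) is the hope of learning about these quantities from the spike times.

Schwalger and Lindner (2013) found such a link for neurons with spike-triggered adaptation. For weak noise, tonic firing and one adaptation time constant, the pattern of ISI correlations is set by one weighted integral of the phase-response curve (PRC). They proposed to invert this relation in order to obtain hidden parameters from spike times. Their inversion yields the adaptation time constant and, if the PRC has been measured separately, the adaptation strength. The forward theory has since been extended to subthreshold adaptation, colored noise and stronger fluctuations (Shiau et al., 2015; Urdapilleta, 2016; Braun et al., 2017; Ramlow and Lindner, 2021).

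Less is known about the inverse problem. Rate and coefficient of variation determine the two input parameters of several prescribed one-dimensional models (Vilela and Lindner, 2009). Likelihood methods fit parametric models to spike trains (Paninski et al., 2004; Ladenbauer et al., 2019). Fluctuation-response relations give the linear response from spontaneous activity, but they use the voltage trace (Lindner, 2022). Nonparametric uniqueness theorems for exit times concern scalar diffusions and use further information, such as the coefficients on part of the domain (Bal and Chou, 2004) or whole spatial profiles of exit data (Newton and Vega Coso, 2026). Hidden variables can be reconstructed from ISIs by delay embedding (Takens, 1981; Sauer, 1994), but that method assumes deterministic dynamics.

Here we treat the inverse problem for the noisy, nonlinear, multi-dimensional model of Schwalger and Lindner, with all nonlinearities unknown. We allow adaptation on several time scales, as observed in cortex (Lundstrom et al., 2008; Pozzorini et al., 2013). Our main result is that $4N+4$ adaptation time constants suffice for the spike train to determine the complete voltage response among analytic models with at most $N$ auxiliary variables. The time constants need not be known or generic. The noise need not be weak, and firing may be tonic, bursting or fluctuation-driven. We also treat smooth and linear models of unknown dimension.

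## 2 Results

### 2.1 Model

The voltage $v$, the auxiliary variables $\mathbf w\in\mathbb R^N$ and the adaptation current $a$ obey

$$
dv=[f_0(v,\mathbf w)-a(t)]\,dt+\sigma\,dW,\qquad \dot{\mathbf w}=\mathbf f(v,\mathbf w),\qquad a(t)=a_0(t)+\sum_{0\le t_i\le t}\eta(t-t_i).\tag{1}
$$

Here $W$ is a standard Brownian motion, $\sigma^2=2D>0$, and the mean input is included in $f_0$. When $v$ reaches $1$, a spike occurs and $(v,\mathbf w)$ is reset to $(0,\mathbf w_r)$. The recording begins with a spike at $t_0=0$, and the ISIs are $T_i=t_i-t_{i-1}$. The unknown current $a_0$ left by earlier spikes is continuous and tends to zero. It may be random, but is independent of $W$. We make three assumptions.

**(A1)** The functions $f_0,\mathbf f$ are $C^\infty$ on $\mathbb R^{1+N}$, and $\mathbf w$ does not blow up in finite time when $v$ is clamped to a piecewise continuous function of time.

**(A2)** The kernel is $\eta(t)=\int e^{-\kappa t}\nu(d\kappa)$, where $\nu\ge0$ is a measure on $(0,\infty)$ with $\int\kappa^j\nu(d\kappa)<\infty$ for $j=-1,0,1,\dots$

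**(A3)** Almost surely there are infinitely many spikes, and $\liminf t_i/i>0$.

Assumption (A1) admits leaky, quadratic, exponential and generalized integrate-and-fire (IF) models, as well as Hodgkin–Huxley gating kinetics. All of these are real-analytic. Assumption (A3) holds whenever the ISIs form a stationary sequence.

Let $K$ be the number of points in the support of $\nu$. The kernel $\Delta e^{-t/\tau_a}$ has $K=1$. The support is a half-line for $\Delta(1+t)^{-\beta}$ with $\beta>1$, and for $\Delta(1+t)^{-\beta}e^{-t/\tau_a}$ with $\beta>0$.

An *input* is a continuous function $\omega$ with $\omega(0)=0$, representing the charge injected since the last reset. The response $v[\omega]$ solves

$$
v(t)=\omega(t)+\int_0^t f_0(v,\mathbf w)\,ds,\qquad \dot{\mathbf w}=\mathbf f(v,\mathbf w),\qquad \mathbf w(0)=\mathbf w_r,
$$

without reset. Let $T[\omega]$ be the first time at which $v=1$, with $T=\infty$ if there is none.

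We call two neurons *equivalent* if, for every input, their voltages coincide up to the first spike. In particular they have the same $T[\omega]$. Equivalent neurons with the same $D$ and $\eta$ have the same spike statistics under every stimulus, the same noise-free periods and the same PRCs. The auxiliary variables themselves cannot be recovered, since one can always change their coordinates.

### 2.2 General theory

A tilde marks the quantities of a second neuron.

**Theorem 1.** *Let two neurons satisfy (A1)–(A3), and suppose that the laws of their spike trains are not mutually singular. Then $D=\tilde D$ and $\eta=\tilde\eta$. Moreover, the neurons are equivalent in each of the following cases.*

*(a) The functions $f_0,\mathbf f,\tilde f_0,\tilde{\mathbf f}$ are real-analytic and $K\ge2(N+\tilde N)+4$.*

*(b) The support of $\nu$ has a finite accumulation point.*

*(c) The functions $f_0,\mathbf f,\tilde f_0,\tilde{\mathbf f}$ are affine, the leaks $\gamma=-\partial_vf_0$ and $\tilde\gamma=-\partial_v\tilde f_0$ are positive, and $K\ge1$.*

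Within each class, a single infinite recording therefore distinguishes two inequivalent neurons with probability one. We assume the hypotheses of the theorem until Section 2.5. The lemmas are proved in Section 4.

For a continuous current $h$, let $P_h$ be the law of $T[\sigma W-\int_0^{\cdot}h]$. Given the past, the next ISI has law $P_h$, where $h$ is the adaptation current left by all spikes so far. The Cameron–Martin formula gives

$$
P_h(T\le t)=\mathbb E\Big[\mathbf 1_{\{T[\sigma W]\le t\}}\exp\Big(-\frac1\sigma\int_0^th\,dW-\frac1{2\sigma^2}\int_0^th^2\,ds\Big)\Big].\tag{2}
$$

Hence $P_h(T\le t)$ is continuous in $h$ for the norm of $L^2[0,t]$, and $P_{h+yg}(T\le t)$ is an entire function of $y$.

Suppose that a spike is preceded only by spikes at lags $0<s_1<\dots<s_m$, where $m\ge0$. It is then followed by the current

$$
h_{\mathbf s}=\eta+\sum_{j=1}^m\eta(\cdot+s_j).
$$

Every such history recurs, approximately, after long pauses.

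**Lemma 1.** *For each $\mathbf s$ and $t$ there is a measurable function of the spike train, the same for all neurons, that equals $P_{h_{\mathbf s}}(T\le t)$ almost surely.*

Since the two laws are not singular, these probabilities agree for the two neurons. Very short ISIs then reveal the noise and the kernel.

**Lemma 2.** *For every $s>0$,*

$$
\frac1{4D}=-\lim_{t\to0}t\log P_\eta(T\le t),\qquad \eta(s)=-2D\lim_{t\to0}\log\frac{P_{\eta+\eta(\cdot+s)}(T\le t)}{P_\eta(T\le t)}.\tag{3}
$$

Thus $D=\tilde D$ and $\eta=\tilde\eta$.

The currents $h_{\mathbf s}$ are all inhibitory, but they determine the response to currents of either sign. Set $\nu_0=\nu$ and, for finite $m\le K$, define recursively

$$
\kappa_m=\min\operatorname{supp}\nu_{m-1},\qquad \nu_m(d\kappa)=(\kappa-\kappa_m)\,\nu_{m-1}(d\kappa),
$$

with supports taken in $[0,\infty)$. Let $e_m(t)$ be the divided difference of $\kappa\mapsto e^{-\kappa t}$ at the nodes $\kappa_1,\dots,\kappa_m$, which may repeat. Then

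$$
e_m(t)=\frac{(-t)^{m-1}}{(m-1)!}\,[1+O(t)].\tag{4}
$$

Put $V_m=\operatorname{span}(e_1,\dots,e_m)$. For finite $K$, the space $V_K$ is spanned by the exponentials that make up $\eta$.

**Lemma 3.** *For every finite $m\le K$, we have $P_h=\tilde P_h$ for all $h\in\eta+V_m$.*

*Proof of Theorem 1(b).* The accumulation point lies in the support of every $\nu_m$, so the nodes $\kappa_m$ are bounded. Let $g\in L^2[0,t]$ be orthogonal to all $V_m$. Its Laplace transform is entire and vanishes at all nodes, counted with multiplicity, so $g=0$. Thus $\bigcup V_m$ is dense, and $P_h=\tilde P_h$ for all $h$. The exponentials in Eq. (2) span a dense subspace of $L^2$ of Wiener measure. Hence the events $\{T[\sigma W]\le t\}$ and $\{\tilde T[\sigma W]\le t\}$ agree almost surely.

Suppose that for some input both voltages are below $1$ on $[0,s]$, and $v(s)>\tilde v(s)$. Continue the input by a ramp of duration $\epsilon$ whose height lies strictly between $1-v(s)$ and $1-\tilde v(s)$. For small $\epsilon$ we have $v(s+\epsilon)>1$, while $\tilde v<1$ on $[0,s+\epsilon]$. The same holds for all uniformly close inputs. These have positive Wiener measure, a contradiction.

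So the voltages agree as long as both exist and are subthreshold. By (A1), neither solution can cease to exist before the other during that time. ∎

### 2.3 Nonlinear multi-dimensional IF models with adaptation

For finite $K$, adaptation supplies only a finite-dimensional family of currents, whereas the unknown functions range over an infinite-dimensional space. We now show why this family suffices.

Let $n=N+\tilde N$. Clamp both neurons to the same voltage, and let $q$ be the difference of the charges carried by their intrinsic currents:

$$
\dot q=f_0(v,\mathbf w)-\tilde f_0(v,\tilde{\mathbf w}),\qquad q(0)=0.
$$

If $q$ vanishes for every continuous clamp, then $v[\omega]$ also solves the equation of the second neuron, and the neurons are equivalent.

At clamp voltage $c$, the state $(\mathbf w,\tilde{\mathbf w},q)\in\mathbb R^{n+1}$ follows a vector field $X_c$. As in the expansion of Fliess (1981), define

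$$
C_j(c_1,\dots,c_j)=(X_{c_1}\cdots X_{c_j}q)(\mathbf w_r,\tilde{\mathbf w}_r,0).
$$

For a step-function clamp, the final value of $q$ is analytic in the step durations. Its derivatives at zero durations are values of the $C_j$. If all $C_j$ vanish, then $q=0$ for step functions, and by uniform approximation for continuous clamps.

For inequivalent analytic neurons there is therefore a smallest $M\ge1$ with $C_M\not\equiv0$. Take a path $\Gamma$ on $[0,\tau]$ and apply the fast clamp $v(s)=\Gamma(s/t)$. Iterating the fundamental theorem of calculus gives, as $t\to0$,

$$
q(tu)=t^MY[\Gamma](u)+O(t^{M+1}),\qquad Y[\Gamma](u)=\!\!\int\limits_{0<u_1<\dots<u_M<u}\!\! C_M(\Gamma(u_1),\dots,\Gamma(u_M))\,du_1\cdots du_M.\tag{5}
$$

The error is uniform for $u\le\tau$ and uniformly bounded $\Gamma$.

Lemma 3 lets us impose such clamps indirectly. We apply a strong current from $\eta+V_m$ and condition on the rare event that the neuron does not fire. The voltage then follows a definite path, which may rest against the threshold and leave it repeatedly.

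We call a piecewise polynomial $\Gamma\in C^1[0,\tau]$ a *contact path of degree at most $d$* if $\Gamma(0)=0$, $\Gamma\le1$, $\Gamma(\tau)=1$, and some polynomial $\varphi$ of degree at most $d$ satisfies

$$
\Gamma''=-\varphi\ \text{ where }\Gamma<1,\qquad \varphi\ge0\ \text{ where }\Gamma=1.\tag{6}
$$

**Lemma 4.** *Suppose that $P_h=\tilde P_h$ for all $h\in\eta+V_{d+2}$. Then $Y[\Gamma](\tau)=0$ for every contact path of degree at most $d$.*

**Lemma 5.** *For two inequivalent analytic neurons, some contact path of degree at most $2n+2$ has $Y[\Gamma](\tau)\ne0$.*

Lemma 5 rests on a dimension count. Each excursion from the threshold costs two degrees of $\varphi$. A further excursion raises the dimension of the set of states reached, unless this set is already invariant under every clamp. The dimension can rise at most $n+1$ times, however large $M$ is.

*Proof of Theorem 1(a).* Since $K\ge2n+4$, Lemma 3 supplies the hypothesis of Lemma 4 with $d=2n+2$. For inequivalent neurons this contradicts Lemma 5. ∎

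### 2.4 Generalized IF models with adaptation

Linear subthreshold dynamics include the resonator studied by Schwalger and Lindner (2013). Within this class their single adaptation time constant is enough.

*Proof of Theorem 1(c).* The response has the form

$$
v[\omega](s)=v_0(s)+\int_0^sG(s-r)\,d\omega(r),
$$

with analytic $v_0$ and $G$, where $G(0)=1$ and $G'(0)=-\gamma$. Let $\kappa=\kappa_1\ge0$, and put

$$
g(s)=\int_0^sG(s-r)e^{-\kappa r}dr,\qquad S(s)=\int_0^sG(r)^2dr,\qquad I(s)=\frac{g(s)^2}{S(s)}.
$$

In Section 4.6 we show that, for small $0<t<t'$ and $y\to\infty$,

$$
\min_{[t,t']}I-o(1)\ \le\ -\frac{2\sigma^2}{y^2}\log P_{\eta+ye_1}(t<T\le t')\ \le\ I(t')+o(1).\tag{7}
$$

Lemma 3 and the limit $t'\downarrow t$ give $I=\tilde I$ near zero.

Write $G(r)=e^{\kappa r}H(r)$, so that $H(r)=1-(\gamma+\kappa)r+O(r^2)$. Let $\langle\cdot\rangle$ be the average over $[0,s]$ with weight $e^{2\kappa r}$. Then

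$$
I(s)=\frac{\langle H\rangle^2}{\langle H^2\rangle}\int_0^se^{-2\kappa r}dr.
$$

The ratio $\operatorname{Var}(H)/\langle H\rangle^2$ is therefore the same for both neurons. Its leading term is $(\gamma+\kappa)^2s^2/12$, so $\gamma=\tilde\gamma$. Suppose that $H-\tilde H=cr^j+O(r^{j+1})$ with $c\ne0$ and $j\ge2$. The difference of the two ratios is

$$
\operatorname{Cov}(H-\tilde H,H+\tilde H)+O(s^{j+2})=-\frac{(\gamma+\kappa)\,c\,j}{(j+1)(j+2)}\,s^{j+1}+O(s^{j+2}),
$$

which does not vanish. Hence $G=\tilde G$.

Now $v-\tilde v=v_0-\tilde v_0$ for every input. If this analytic function is not zero, we may assume that it is positive on some interval $(0,t]$. Then $\tilde T\le t$ implies $T\le t$, and $T\le t<\tilde T$ holds on a nonempty open set of inputs. This contradicts $P_\eta=\tilde P_\eta$. ∎

### 2.5 Different neurons with identical spike statistics

For smooth models of unrestricted dimension, no finite number of time constants is enough.

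**Theorem 2.** *Let $K<\infty$, $D>0$, and $f_0=\mu-\gamma v$ with $\gamma>0$. There is an inequivalent neuron satisfying (A1), with $K+1$ auxiliary variables and the same $D$ and $\eta$, whose spike train has the same law for every $a_0\in V_K$.*

For $a_0\ge0$ the leaky neuron satisfies (A3), because its ISIs are finite and adaptation only lengthens them. Theorems 1(b) and 2 thus give a sharp criterion for kernels with bounded decay rates: spike trains identify all smooth neurons with a given kernel if and only if $K=\infty$.

The construction is given in Section 4.7. The second neuron stores the time since the last spike and the $K$ exponential averages of its input. It uses them to rearrange probability below threshold without changing what arrives at threshold.

## 3 Discussion

We have shown that, under the stated assumptions, the serial dependence created by adaptation encodes the entire subthreshold response of a neuron. In the scheme proposed by Schwalger and Lindner (2013), the PRC must be measured by stimulation. In the three classes of Theorem 1, it is itself determined by spontaneous firing.

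Equation (2) explains the relation to their theory. For one time constant, the laws $P_h$ with $h\in V_1$ are equivalent to the joint law of $T$ and $\int_0^Te^{-s/\tau_a}dW$. In a weak-noise approximation, the covariance of these two variables is proportional to the exponentially weighted integral of the PRC. That integral defines their order parameter. The full joint law contains more information, and each further time constant adds a variable to it.

The results have several limitations. The proofs use rare events and analytic continuation, and they do not indicate how long a recording must be. Reconstruction from passage times is poorly conditioned even in one dimension (Fok and Chou, 2010). We also require white noise and a complete reset of $\mathbf w$, which excludes subthreshold adaptation that persists across spikes.

We do not claim that $4N+4$ is optimal. The neuron in Theorem 2 is smooth but not analytic, so it gives no lower bound for Theorem 1(a). In particular, we leave open whether one time constant identifies nonlinear analytic models with auxiliary variables.

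## 4 Material and Methods

### 4.1 Conditional ISI laws from one recording

*Proof of Lemma 1.* Every bounded open interval $J\subset(0,\infty)$ has $P_0(T\in J)>0$. Indeed, by (A1) some input produces a linear voltage ramp that crosses threshold during $J$, and all nearby inputs fire during $J$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$
P_h(T\in J)\ge P_0(T\in J)^2\exp\Big(-\sigma^{-2}\int_0^{\sup J}h^2\,ds\Big).\tag{8}
$$

Condition on $a_0$ and fix $c>0$. Call $i$ a *record* if $t_i-t_{i-j}\ge cj$ for all $0\le j\le i$. On the event $c<\liminf t_i/i$, the sequence $t_i-ci$ tends to infinity, so there are infinitely many records.

For an integer $k\ge1$, call $i$ *good* if $i-m-1$ is a record, $k<T_{i-m}<k+1$, and $|t_i-t_{i-j}-s_j|<1/k$ for $1\le j\le m$. During the $m+1$ intervals after a record,

$$
|a|\le\sup|a_0|+\sum_{j\ge0}\eta(cj)+(m+1)\eta(0).
$$

By Eq. (8), the conditional probability that a record is followed $m+1$ spikes later by a good index has a positive lower bound. The conditional Borel–Cantelli lemma, applied along residue classes modulo $m+2$, yields infinitely many good indices.

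After a good index $i$, the current differs from $h_{\mathbf s}$ by at most

$$
\sup_{s\ge t_i}|a_0(s)|+\sum_{j\ge0}\eta(k+cj)+\frac{m|\eta'(0)|}{k}.
$$

The first term vanishes as $i\to\infty$. The others vanish as $k\to\infty$, since $\eta$ is decreasing and integrable.

Let $\phi_{c,k}$ be the upper limiting frequency of $\{T_{i+1}\le t\}$ along the good indices, or zero if there are only finitely many. The strong law for bounded martingale differences and continuity in $h$ give $\phi_{c,k}\to P_{h_{\mathbf s}}(T\le t)$ as $k\to\infty$, almost surely on the event above. The required function is $\limsup_{l\to\infty}\limsup_{k\to\infty}\phi_{1/l,k}$. ∎

### 4.2 Very short intervals

*Proof of Lemma 2.* Let $h\in C^1$ and $\pi(t)=\mathbb P(\max_{[0,t]}\sigma W\ge1)$. Then $t\log\pi(t)\to-1/(2\sigma^2)$. Stop $v$ when it leaves $(-2,1)$. Up to this exit and up to a small time $t$, we have $\mathbf w=\mathbf w_r+O(t)$ and the drift is bounded. Exit at $-2$ by time $t$ therefore has probability $o(\pi(t))$, with or without the drift.

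Relative to driftless motion, the stopped path has Girsanov density

$$
\exp\Big(\frac1{\sigma^2}\int(f_0-h)\,dv-\frac1{2\sigma^2}\int(f_0-h)^2ds\Big).
$$

Apply Itô's formula to $\int_0^vf_0(c,\mathbf w)\,dc-h(s)v$. On paths that exit at $1$ by time $t$, the exponent is uniformly $(U-h(0))/\sigma^2+O(t)$, where $U=\int_0^1f_0(c,\mathbf w_r)\,dc$. Thus

$$
P_h(T\le t)\sim e^{(U-h(0))/\sigma^2}\pi(t),
$$

which implies both formulas in Eq. (3). ∎

### 4.3 Continuation to currents of either sign

*Proof of Lemma 3.* Let $\mathcal H$ be the set of currents $h_{\mathbf s}$, now allowing repeated lags. By continuity, $P_h=\tilde P_h$ on $\mathcal H$. We prove equality on $\mathcal H+V_m$ by induction, starting from $V_0=\{0\}$.

Let $m<K$, so that $\nu_m\ne0$. Newton's interpolation formula gives

$$
e^{-\kappa t}=\sum_{j=1}^me_j(t)\prod_{l<j}(\kappa-\kappa_l)+e(t;\kappa)\prod_{l\le m}(\kappa-\kappa_l).
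$$

Here $e(t;\kappa)$ is the divided difference at $\kappa_1,\dots,\kappa_m,\kappa$. It is jointly continuous and bounded in modulus by $t^m/m!$. Integration against $e^{-\kappa s}\nu(d\kappa)$ yields

$$
\eta(\cdot+s)=g_s+\epsilon_s\bar e_s,\qquad g_s\in V_m,\qquad \epsilon_s=\int e^{-\kappa s}\nu_m(d\kappa),
$$

where $\bar e_s$ is the average of $e(\cdot\,;\kappa)$ under $e^{-\kappa s}\nu_m(d\kappa)/\epsilon_s$. As $s\to\infty$, we have $\epsilon_s\to0$, and this probability measure concentrates at $\kappa_{m+1}$. Hence $\bar e_s\to e_{m+1}$ locally uniformly.

Fix $h\in\mathcal H$, $g\in V_m$ and $y>0$, and let $L=\lfloor y/\epsilon_s\rfloor$. The current

$$
[h+L\eta(\cdot+s)]+[g-Lg_s]
$$

lies in $\mathcal H+V_m$ and converges to $h+g+ye_{m+1}$. The two laws therefore agree at this limit. Since Eq. (2) is entire in $y$, they agree for all real $y$. ∎

### 4.4 Conditioning on the absence of a spike

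*Proof of Lemma 4.* Suppose that $Y[\Gamma](\tau)\ne0$. Exchanging the neurons if necessary, assume that it is positive. The contact set $\{\Gamma=1\}$ is compact and excludes $0$. We can thus choose $\psi\in C^2[0,\tau]$ with

$$
\psi(0)=0,\qquad\psi(\tau)>0,\qquad\psi<Y[\Gamma]\ \text{ on }\{\Gamma=1\}.
$$

**Choice of the current.** For functions vanishing at zero, write $(g_1,g_2)=\int_0^\tau g_1'g_2'\,du$, with norm $\|\cdot\|$. Let $p$ be the polynomial with $p''=-\varphi$, $p(0)=0$ and $p'(\tau)=\Gamma'(\tau)+\alpha$, where $\alpha>0$. Integration by parts and Eq. (6) give

$$
(p-\Gamma,g)=\alpha g(\tau)+\int_{\{\Gamma=1\}}\varphi g\,du.\tag{9}
$$

Fix $\alpha$ so large that $(p-\Gamma,\psi)>0$. For $g\le1$, Eq. (9) gives $(p-\Gamma,g-\Gamma)\le0$, and hence

$$
\|g-p\|^2\ge\|\Gamma-p\|^2+\|g-\Gamma\|^2.\tag{10}
$$

The degree of $p$ is at most $d+2$. By Eq. (4), adding a fixed linear combination of the $t^{-j}e_j$ to $\eta$ gives $h_t\in\eta+V_{d+2}$ with

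$$
p_t(u):=-\int_0^{tu}h_t\,ds\longrightarrow p(u)
$$

uniformly on $[0,\tau]$ as $t\to0$. In the rescaled time $u$, the total input is $\Omega=p_t+\sigma\sqrt t\,B$, where $B$ is a standard Brownian motion. Let $\mathcal S_t$ and $\tilde{\mathcal S}_t$ be the sets of rescaled inputs that produce no spike by time $t\tau$. By hypothesis,

$$
\mathbb P(\Omega\in\mathcal S_t)=\mathbb P(\Omega\in\tilde{\mathcal S}_t).\tag{11}
$$

**Concentration.** On bounded sets of inputs, the rescaled voltage $V(u)=v(tu)$ equals $\Omega(u)+O(t)$ uniformly. By Schilder's theorem, $\Omega$ satisfies a large-deviation principle with speed $1/t$ and good rate function $\|g-p\|^2/(2\sigma^2)$ (Dembo and Zeitouni, 1998).

Let $\mathcal U$ be any open ball about $\Gamma$ in the supremum norm. Fix a small $\epsilon>0$ and a large $L$. For small $t$, the set $\mathcal S_t$ contains a fixed neighborhood of $(1-\epsilon)\Gamma$. At the same time, $\mathcal S_t\setminus\mathcal U$ lies in the closed set

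$$
\{g\notin\mathcal U:\ \max g\le1+\epsilon\}\ \cup\ \{g:\ \max|g|\ge L\}.
$$

Let $\epsilon\to0$ and $L\to\infty$ in the large-deviation bounds. Equation (10) then shows that $\mathbb P(\Omega\in\mathcal S_t)>0$ and, for some $c>0$ and all small $t$,

$$
\mathbb P(\Omega\in\mathcal S_t\cap\mathcal U)\ge(1-e^{-c/t})\,\mathbb P(\Omega\in\mathcal S_t).\tag{12}
$$

**Comparison.** For $\Omega\in\mathcal U$, give the second neuron the input $\Omega+t^M\psi$, and call its rescaled voltage $\tilde V$. Subtracting the two integral equations and using Eq. (5) gives

$$
\tilde V-V=t^M(\psi-Y[V])+O(t^{M+1})+O(t\max|\tilde V-V|).
$$

It follows that the last term is also $O(t^{M+1})$. Take $\mathcal U$ and then $t$ small. Near the contact set we have $\tilde V<V$, and elsewhere both voltages are below $1$. Consequently

$$
(\mathcal S_t\cap\mathcal U)+t^M\psi\subset\tilde{\mathcal S}_t.
$$

The Cameron–Martin formula now yields

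$$
\mathbb P(\Omega\in\tilde{\mathcal S}_t)\ge\mathbb E\Big[\mathbf 1_{\{\Omega\in\mathcal S_t\cap\mathcal U\}}\exp\Big(\frac{t^{M-1}}{\sigma^2}\Big[(\psi,p_t-\Omega)-\frac{t^M}2\|\psi\|^2\Big]\Big)\Big].
$$

Here $(\psi,g)=\psi'(\tau)g(\tau)-\int\psi''g\,du$ is continuous in the supremum norm. For small $\mathcal U$ and $t$, the inner bracket is at least $(\psi,p-\Gamma)/2>0$. With Eq. (12) we obtain, for some $c'>0$,

$$
\frac{\mathbb P(\Omega\in\tilde{\mathcal S}_t)}{\mathbb P(\Omega\in\mathcal S_t)}\ge e^{c't^{M-1}}(1-e^{-c/t}).
$$

The right side exceeds $1$ for small $t$, contradicting Eq. (11). ∎

### 4.5 Contact paths separate analytic neurons

We prove Lemma 5 by contradiction. Assume that $Y[\Gamma](\tau)=0$ for all contact paths of degree at most $2n+2$. The rank bound below is related to the Lie rank of Fliess (1983), and the idea of raising the dimension of a reachable set step by step goes back to Krener (1974). The additional difficulty here is that the excursions cannot be chosen independently, because they share one polynomial $\varphi$.

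#### 4.5.1 A linear realization of bounded rank

By the product rule, $C_M$ is a finite sum of products $g_1(c_1)\cdots g_M(c_M)$ of real-analytic functions on $\mathbb R$. The iterated integral of one product is the last component of the chain $z_0=1$, $z_j'=g_j(\Gamma)z_{j-1}$, $z_j(0)=0$. Combining these chains gives a finite-dimensional system

$$
\mathbf z'=A(\Gamma(u))\,\mathbf z,\qquad\mathbf z(0)=\mathbf z^0,\qquad Y[\Gamma](u)=\ell(\mathbf z(u)),\tag{13}
$$

where $A$ is an analytic matrix function and $\ell$ is linear.

For a step function $\zeta$, let $\Phi_\zeta$ be the propagator of Eq. (13). The common kernel of all $\ell\Phi_\zeta$ is invariant under every $A(c)$ and lies in $\ker\ell$. We pass to the quotient by this kernel. The functionals $\ell\Phi_\zeta$ then span the dual space. Moreover $\mathbf z^0\ne0$. Indeed, for $M$ steps with values $c_j$ and durations $\tau_j$, the coefficient of $\tau_1\cdots\tau_M$ in the final value of $Y$ is $C_M(c_1,\dots,c_M)$.

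Consider a family $\Gamma_\theta$ of piecewise polynomial paths on $[0,\tau]$ whose coefficients and break points depend smoothly on $\theta$. We claim that

$$
\operatorname{rank}\,\partial_\theta\mathbf z(\tau)\le n+1.\tag{14}
$$

Choose $\zeta_j$ such that the $\ell\Phi_{\zeta_j}$ form a basis. Let $q_j(t,\theta)$ be the final charge difference under the fast clamp formed from $\Gamma_\theta$ followed by $\zeta_j$. This function is smooth near $t=0$. By Eq. (5), $t^{-M}q_j$ converges to $\ell\Phi_{\zeta_j}\mathbf z(\tau)$, together with its $\theta$-derivatives.

For fixed $t$, all the $q_j$ depend on $\theta$ only through the state in $\mathbb R^{n+1}$ at the end of $\Gamma_\theta$. Their Jacobian therefore has rank at most $n+1$. This bound passes to the limit and proves Eq. (14).

#### 4.5.2 Paths with prescribed excursions

Put $b_0=1$, and let $\Theta_R$ be the convex set of $\theta=(a_1,b_1,\dots,a_R,b_R)$ with $1<a_1<b_1<\dots<a_R<b_R$. The set $\Theta_0$ is a point. For each $\theta$ there is a unique polynomial $\varphi$ of degree at most $2R$ with

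$$
\int_{a_j}^{b_j}\varphi\,du=\int_{a_j}^{b_j}u\varphi\,du=0\quad(1\le j\le R),\qquad\int_0^1u\varphi\,du=1.\tag{15}
$$

This follows from the usual zero count for Angelesco systems (Nikishin and Sorokin, 1991). A nonzero solution of the $2R$ homogeneous conditions changes sign at least twice in each $(a_j,b_j)$. It has no other zeros, so its last integral is nonzero. Thus the linear system is nonsingular, and $\varphi>0$ outside these intervals.

Define $\Gamma=1-x$ by

$$
x(u)=\int_u^1(s-u)\varphi(s)\,ds\ \text{ on }[0,1],\qquad x(u)=\int_{a_j}^u(u-s)\varphi(s)\,ds\ \text{ on }[a_j,b_j],
$$

and $x=0$ elsewhere. On $[a_j,b_j]$ the function $x$ has double zeros at both ends and is successively convex, concave and convex. It is therefore positive inside. Hence $\Gamma$ is a contact path of degree at most $2R$ on $[0,\tau]$ for every $\tau\ge b_R$.

Let $A_1=A(1)$ and $\hat{\mathbf z}(u)=e^{-uA_1}\mathbf z(u)$. Then

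$$
\hat{\mathbf z}'=B(u,x(u))\,\hat{\mathbf z},\qquad B(u,x)=e^{-uA_1}[A(1-x)-A_1]e^{uA_1}=\sum_{k\ge1}x^kB_k(u),\tag{16}
$$

where the series converges for small $x$. The vector $\hat{\mathbf z}$ is constant after time $b_R$. Call its value $\Xi_R(\theta)$.

The map $\Xi_R$ is analytic. Its maximal rank $d_R$ satisfies $d_0=0$ and, by Eq. (14), $d_R\le n+1$. We can therefore fix $R\le n+1$ with

$$
d_{R+1}\le d_R=:d.
$$

Since $2R\le2n+2$, our assumption and analyticity in $\tau$ imply that $\Xi_R$ takes values in the linear space

$$
\mathcal Z=\{\mathbf z:\ \ell(e^{\tau A_1}\mathbf z)=0\text{ for all }\tau\in\mathbb R\}.
$$

#### 4.5.3 Adding a small excursion

Add a last interval $[r-\epsilon,r+\epsilon]$ with $r>b_R$. Its two conditions in Eq. (15) can be written as

$$
\int_{-1}^1\varphi(r+\epsilon s)\,ds=0,\qquad\int_{-1}^1(1-s^2)\,\varphi'(r+\epsilon s)\,ds=0.
$$

These conditions are even in $\epsilon$, and at $\epsilon=0$ they require a double zero at $r$. The zero count shows that the system remains nonsingular there, with $\varphi''(r)>0$. Thus $\varphi$, now of degree at most $2R+2$, is analytic in $(\theta,r,\epsilon)$ for $|\epsilon|<r-b_R$, and is even in $\epsilon$.

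The polynomial $x_\epsilon(u)=\int_{r-\epsilon}^u(u-s)\varphi(s)\,ds$ has double zeros at $r\pm\epsilon$ and is also even in $\epsilon$. Between these zeros,

$$
x_\epsilon(u)=[(u-r)^2-\epsilon^2]^2\,[\varphi''(r)/24+O(\epsilon)].
$$

Consequently, for every $k\ge1$ there is $c_k>0$ with

$$
\int_{r-\epsilon}^{r+\epsilon}x_\epsilon^k\,du\sim c_k\epsilon^{4k+1}\qquad(\epsilon\downarrow0).\tag{17}
$$

Let $E_\epsilon$ be the propagator of Eq. (16), with $x=x_\epsilon$, from time $r-\epsilon$ to time $r+\epsilon$. Then $E_{-\epsilon}=E_\epsilon^{-1}$. Define $\Xi(\theta,r,\epsilon)=E_\epsilon\hat{\mathbf z}(b_R)$, where $\hat{\mathbf z}(b_R)$ is computed with the new polynomial $\varphi$. That vector is even in $\epsilon$, so

$$
\Xi(\theta,r,\epsilon)=E_\epsilon^2\,\Xi(\theta,r,-\epsilon).\tag{18}
$$

The map $\Xi$ is analytic on a connected domain and equals $\Xi_{R+1}$ for $\epsilon>0$. Its rank is therefore at most $d$ everywhere.

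At $\epsilon=0$ we can write $\varphi(u)=(1-\lambda u)^2\varphi_0(u)$, with $\lambda=1/r$ and $\deg\varphi_0\le2R$. Equation (15) is nonsingular for $\varphi_0$ whenever $\lambda<1/b_R$. Hence $\Xi^0(\theta,\lambda)=\Xi(\theta,1/\lambda,0)$ extends analytically to all such $\lambda$. It still has rank at most $d$, and $\Xi^0(\theta,0)=\Xi_R(\theta)$. This has two consequences.

First, $\partial_\theta\Xi^0$ has rank $d$ on a dense open set. Second, consider a point $(\theta,0)$ where $\Xi_R$ has rank $d$. By the constant rank theorem, nearby values of $\Xi^0$ lie in the image of $\Xi_R$. By analyticity, $\Xi^0$ takes values in $\mathcal Z$ everywhere.

Choose $(\theta_0,r_0)$ such that $\partial_\theta\Xi(\theta_0,r_0,0)$ has rank $d$. By the constant rank theorem, $\Xi$ maps a neighborhood of $(\theta_0,r_0,0)$ into a connected analytic manifold $\mathcal M$ of dimension $d$. We may take $\mathcal M$ to be the zero set of an analytic submersion $F$ on an open set. Near $(\theta_0,r_0)$, the map

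$$
(\theta,r)\longmapsto(\Xi(\theta,r,0),\,r)\tag{19}
$$

is a submersion into $\mathcal M\times\mathbb R$, so its image is open. In particular, an open part of $\mathcal M$ lies in $\mathcal Z$, and hence $\mathcal M\subset\mathcal Z$.

#### 4.5.4 Invariance

We show by induction on $k$ that the vector field $\mathbf z\mapsto B_k(u)\mathbf z$ is tangent to $\mathcal M$ for every $u$. Suppose this holds for all indices below $k$. Let $E^<_\epsilon$ be the propagator obtained by retaining only those indices in Eq. (16). It preserves $\mathcal M$ locally. Variation of constants and Eq. (17) give

$$
E_\epsilon^2=(E_\epsilon^<)^2+2c_k\epsilon^{4k+1}B_k(r)+o(\epsilon^{4k+1}).
$$

Both $E_\epsilon^2$ and $(E^<_\epsilon)^2$ map $\Xi(\theta,r,-\epsilon)$ into $\mathcal M$, the former by Eq. (18). Apply $F$ to the two images, subtract, divide by $\epsilon^{4k+1}$ and let $\epsilon\downarrow0$. The result is

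$$
dF_{\mathbf z}\big(B_k(r)\mathbf z\big)=0\qquad\text{at }\mathbf z=\Xi(\theta,r,0).
$$

By Eq. (19), this holds on an open subset of $\mathcal M\times\mathbb R$. By analyticity it holds everywhere, which completes the induction.

Analyticity in $x$ now shows that $B(u,x)$ is tangent to $\mathcal M$ for all real $u$ and $x$. Let $\mathbf z\in\mathcal M$, and let $\zeta$ be a step function of sufficiently short duration $\tau$. Then $e^{-\tau A_1}\Phi_\zeta\mathbf z\in\mathcal M\subset\mathcal Z$, so $\ell\Phi_\zeta\mathbf z=0$. Analyticity in the step durations extends this to all $\zeta$.

These functionals span the dual space, so $\mathbf z=0$. But $\Xi(\theta_0,r_0,0)\in\mathcal M$ is the image of $\mathbf z^0\ne0$ under an invertible matrix. This contradiction proves Lemma 5. ∎

### 4.6 Strong inhibition of a linear neuron

*Proof of Eq. (7).* Under the current $\eta+ye_1$, the voltage is $v=\bar v+X-yg$. Here $\bar v=v_0-G*\eta$ is deterministic, and $X$ is a continuous centered Gaussian process with variance $\sigma^2S$. For small times $g>0$.

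A spike in $(t,t']$ requires $\max_{[t,t']}X/g\ge y-O(1)$. The largest variance of $X/g$ on this interval is $\sigma^2/\min I$. The Gaussian concentration inequality for suprema gives the left inequality in Eq. (7).

For the right inequality, add the excitatory current $ycG(t'-r)$ on $[0,t']$. The voltage becomes $\bar v+X+yR_c$, where

$$
R_c=G*j_c,\qquad j_c(r)=cG(t'-r)-e^{-\kappa r}.
$$

For $c_0=g(t')/S(t')=1+O(t')$ we have $R_{c_0}(0)=R_{c_0}(t')=0$. Also,

$$
R_{c_0}''=j_{c_0}'+G'(0)j_{c_0}+G''*j_{c_0}=\gamma+\kappa+O(t')>0.
$$

For $c$ slightly above $c_0$, it follows that $R_c<0$ on $(0,t]$ and $R_c(t')>0$. The process $\bar v+X$ is continuous and starts at zero. Under the modified law $Q$, the event $\mathcal A=\{t<T\le t'\}$ therefore has probability tending to one.

The relative entropy of $Q$ with respect to the original law $P$ is $y^2c^2S(t')/(2\sigma^2)$. The entropy inequality gives

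$$
-Q(\mathcal A)\log P(\mathcal A)\le\frac{y^2c^2S(t')}{2\sigma^2}+\log2.
$$

Letting $y\to\infty$ and then $c\downarrow c_0$ proves the right inequality. ∎

### 4.7 Construction of an indistinguishable neuron

*Proof of Theorem 2.* We prescribe marginal laws and solve for the drift, in the spirit of mimicking constructions (Gyöngy, 1986). Let $b=\mu-\gamma v$ and $Z_k(s)=\int_0^se^{-\kappa_kr}d\omega(r)$ for $1\le k\le K$. For $\omega=\sigma W$, the process $(s,v,\mathbf Z)$ has generator

$$
\mathcal L=\partial_s+b\,\partial_v+D\,\partial_*^2,\qquad\partial_*=\partial_v+\sum_ke^{-\kappa_ks}\partial_{Z_k}.
$$

The iterated brackets of $\partial_s+b\partial_v$ with $\partial_*$ are $\gamma^j\partial_v+\sum_k(-\kappa_k)^je^{-\kappa_ks}\partial_{Z_k}$. They span all spatial directions, because $\gamma,-\kappa_1,\dots,-\kappa_K$ are distinct. By the theorem of Hörmander (1967), distributional solutions of the forward equation are smooth. The process killed at threshold thus has a smooth density $\rho$ on $\{s>0,\ v<1\}$.

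Choose an open ball in this region on whose closure $\rho>0$. Let $\chi\ne0$ be smooth, compactly supported in the ball, and so small that $\rho+\partial_v\chi>0$ there. Define

$$
\tilde\rho=\rho+\partial_v\chi,\qquad\tilde b=\frac{b\rho-\partial_s\chi+D\,\partial_*^2\chi}{\tilde\rho}\tag{20}
$$

in the ball, with $\tilde\rho=\rho$ and $\tilde b=b$ outside. Then $\tilde b-b$ is smooth and compactly supported, and

$$
\partial_s\tilde\rho=-\partial_v(\tilde b\tilde\rho)+D\,\partial_*^2\tilde\rho.\tag{21}
$$

**The second neuron.** Use the auxiliary variables $w_0=s$ and $w_k=Z_k-e^{-\kappa_ks}v$, all reset to zero. Let $\tilde f_0$ be $\tilde b$ expressed in these variables. They obey

$$
\dot w_0=1,\qquad\dot w_k=e^{-\kappa_kw_0}(\kappa_kv-\tilde f_0).
$$

This is a model of the form (1), and it satisfies (A1) because $\tilde b-b$ is bounded. Let $\tilde{\mathcal L}$ be its generator in the coordinates $(s,v,\mathbf Z)$.

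**Equality of the spike statistics.** We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a weakly continuous family of probability measures solving a Fokker–Planck equation consists of the marginals of a solution of the associated martingale problem. The coefficients need only be Borel and integrable against the family over the time interval considered.

Take the marginals of the original process $(s,v,\mathbf Z)$, with all coordinates stopped at $T$, and replace their subthreshold density $\rho$ by $\tilde\rho$. Since $\partial_v\chi$ integrates to zero, these are again probability measures. By Eq. (21), they solve the Fokker–Planck equation for $\mathbf 1_{\{v<1\}}\tilde{\mathcal L}$. The coefficients grow at most linearly, so the principle applies.

Until it reaches threshold, the resulting process is the second neuron, by uniqueness for Lipschitz coefficients. Afterwards it stays at threshold. Indeed, a localized Girsanov transformation makes $1-v$ a nonnegative local martingale, which cannot leave zero.

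We did not alter the marginals on $\{v=1\}$. Hence $(T,\mathbf Z(T))$ has the same law for both neurons. By optional stopping, the integrals in Eq. (2) may be stopped at $T$. For $h\in V_K$ they are then functions of $(T,\mathbf Z(T))$, so $P_h=\tilde P_h$. Every adaptation current following a spike lies in $V_K$. The spike trains therefore have the same law.

**Inequivalence.** If $\tilde b=b$, then Eq. (20) gives $\partial_s\chi+b\,\partial_v\chi=D\,\partial_*^2\chi$. Multiplying by $\chi$ and integrating over $(v,\mathbf Z)$ shows that $\int\chi^2$ is nonincreasing in $s$. It vanishes for small $s$, so $\chi=0$, a contradiction.

Thus $\tilde b\ne b$ on an open set where $\rho>0$. Some input takes the leaky neuron into this set before it fires, and for that input the two voltages cannot coincide. ∎
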